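\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}_{\alpha,\beta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{On What Averaged Strain Can Control in Flow Matching: \\
A Sharp Euler Threshold and the Least Possible Strain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

% ============================================================
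\begin{abstract}
% ============================================================
The Euler error of a generative flow is usually bounded through the largest strain rate $S$ anywhere in space. What can be measured or penalized, however, is an average of the strain over the samples of the flow. We determine what such averages control, in every dimension $d\ge2$. First, we prove a sharp threshold. For velocity fields with linear growth and bounded mean acceleration, a bound on $\E\,e^{\lambda\|S\|}$ guarantees uniform convergence of Euler's method if and only if $\lambda\ge d$. For $\lambda>d$, the error after $N$ steps is $O(1/N)$ with high probability, with no assumption on vorticity. For $\lambda<d$, no number of steps is guaranteed to suffice. Second, every subexponential average of the Jacobian collapses to a statement about volume: any flow is a limit of smooth irrotational flows whose Jacobians are asymptotically multiples of the identity, with converging trajectories, velocities and marginals. The penalty $\alpha\E\|S\|_F^2+\beta\E\|\Omega\|_F^2$ on strain and vorticity therefore relaxes exactly to $\frac{\alpha}{d}\E(\dv v)^2$. Third, we compute the least mean squared strain needed to approach a given target density from Gaussian noise. It is $1/d$ times the squared Wasserstein distance between two laws on the real line, those of the log-density of the noise and of the data.
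\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:intro}
% ============================================================

Flow matching~\citep{lipman2023,liu2023} produces a sample by integrating a velocity field from noise to data, and the cost of sampling is the number of function evaluations (NFE). \citet{tao2026} asked which properties of the field determine this number. They split the Jacobian into strain $S$ and vorticity $\Omega$ and bounded the amplification of Euler errors by the supremum of $\lambda_{\max}(S)$. On this basis they proposed the penalty $\alpha\E\|S\|_F^2+\beta\E\|\Omega\|_F^2$, and suggested monitoring the strain as a diagnostic. The case $\alpha=\beta$ is a standard regularizer for neural ODEs~\citep{finlay2020}.

The error bound involves a supremum, while the penalty and the diagnostic are averages over samples. This leaves two questions open. \emph{Which averages of the strain control integration error? And how small can the average strain be for a flow that still generates the data?} The existing theory of flows with integrable Jacobians~\citep{crippa2008} does not answer them. It integrates over volume and assumes bounded compression, whereas a generative flow is averaged over its own mass, and can empty the regions in which it deforms most.

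We answer both questions exactly.

\begin{itemize}
\item \textbf{Integration error is controlled by the exponential moment of order $d$.} Any larger exponent gives first-order convergence. Any smaller exponent gives no guarantee.
\item \textbf{Subexponential averages see only volume change.} Shear and rotation can be removed from any flow by an arbitrarily small change of its trajectories, velocities and marginals.
\item \textbf{The least strain solves a one-dimensional transport problem.} It depends on the values taken by the data density, and not on where they are taken.
\end{itemize}

\textbf{Contributions.}
\begin{enumerate}
\item A \textbf{sharp threshold} for Euler convergence under averaged strain bounds, including the critical case (Theorem~\ref{thm:threshold}).
\item The \textbf{exact relaxation} of the strain and vorticity penalty (Theorem~\ref{thm:relax}), which persists when kinetic energy or straightness is also penalized (Corollary~\ref{cor:objective}).
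\item A \textbf{closed formula for the least strain}, for every target with square-integrable log-density (Theorem~\ref{thm:least}).
\end{enumerate}

% ============================================================
\section{Background}
\label{sec:background}
% ============================================================

\textbf{Generative Flows.} Throughout, $d\ge2$, $\gamma$ is the standard Gaussian density on $\R^d$, and $Z\sim\gamma$. A field $v:[0,1]\times\R^d\to\R^d$ is \emph{regular} if it is smooth and $\sup\|\nabla v\|<\infty$, where $\|\cdot\|$ is the operator norm. No estimate in Theorem~\ref{thm:threshold} depends on the value of this supremum. We write $\varphi_t$ for the flow, $X_t=\varphi_t(Z)$, and $p_t$ for the density of $X_t$, adding a superscript $v$ when needed. The acceleration $\ddot X_t$ is the material derivative of $v$.

\textbf{Euler Integration Error.} With $h=1/N$ and $t_n=nh$, let $\hat X_0=Z$ and $\hat X_{n+1}=\hat X_n+h\,v(t_n,\hat X_n)$. The error is $e_n=\hat X_n-X_{t_n}$.

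\textbf{Averaged Jacobian Penalties.} Write $\nabla v=S+\Omega$ with $S$ symmetric and $\Omega$ antisymmetric. Gradient fields are those with $\Omega\equiv0$. For $\alpha,\beta\ge0$ set
\[
\cR(v)=\E\int_0^1\big(\alpha\|S\|_F^2+\beta\|\Omega\|_F^2\big)(t,X_t)\,\dd t,
\qquad
\cD(v)=\E\int_0^1(\dv v)^2(t,X_t)\,\dd t.
\]
All averages are under the flow's own marginals $p_t$. These are the laws seen along generated trajectories, and they are the training laws whenever a model reproduces its training path.

\textbf{Volume Change.} Liouville's formula and the inequality $(\operatorname{tr}S)^2\le d\|S\|_F^2$ give
\begin{equation}
\frac{\dd}{\dd t}\log p_t(X_t)=-\dv v(t,X_t),
\qquad
\cR(v)\ge\frac{\alpha}{d}\,\cD(v).
\label{eq:volume}
\end{equation}

% ============================================================
\section{Main Results: Threshold and Relaxation}
\label{sec:theory}
% ============================================================

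\subsection{The Critical Exponent Is the Dimension}

For $\lambda>0$ and $M>1$, let $\cV(\lambda,M)$ be the class of regular fields with
\begin{equation}
|v(t,x)|\le M(1+|x|),\qquad
\E\int_0^1|\ddot X_t|\,\dd t\le M,\qquad
\sup_t\,\E\,e^{\lambda\|S(t,X_t)\|}\le M.
\label{eq:class}
\end{equation}
The second condition bounds the total truncation error. The question is whether the third bounds its amplification.

\begin{theorem}[Sharp Euler Threshold]
\label{thm:threshold}
Let $\eps\in(0,1)$ and $M>1$.

\textbf{(A) If $\lambda>d$,} there is $C=C(d,\lambda,M,\eps)$ such that every $v\in\cV(\lambda,M)$ and every $N$ satisfy
\[
\PP\big(|e_N|\le C/N\big)\ge1-\eps.
\]

\textbf{(B) If $\lambda=d$,} then $\sup_{v\in\cV(d,M)}\PP(|e_N|>r)\to0$ as $N\to\infty$, for every $r>0$.

\textbf{(C) If $\lambda<d$,} there is $c_0=c_0(d,\lambda)>0$ with the following property. For every sufficiently large $N$, some regular gradient field with $|v|\le1$ satisfies
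\[
\sup_{t,z}|\varphi_t(z)-z|\le\eps,\qquad
\E\int_0^1|\ddot X_t|^2\,\dd t\le\eps,\qquad
\sup_t\,\E\,e^{\lambda\|S(t,X_t)\|}\le1+\eps,
\]
and yet the first coordinate of $e_N$ exceeds $c_0$ with probability at least $1-\eps$.
\end{theorem}

The fields in (C) belong to $\cV(\lambda,M)$ once $\eps\le M-1$. Hence
\[
\boxed{\text{Euler's method converges in probability, uniformly on }\cV(\lambda,M)\iff\lambda\ge d.}
\]
In (C) the exact flow barely moves, while Euler shifts most samples in a common direction. The generated distribution is therefore wrong as well.

\begin{proof}[Proof sketch.]
Volumes expand at rate at most $d\|S\|$. For $\lambda>d$, H\"older's inequality therefore turns the average over mass into an integral over volume. Korn's and Morrey's inequalities then bound the separation rate of nearby points by a maximal function of $S$, evaluated on the exact trajectory only. For $\lambda<d$, a flow can inflate balls of negligible mass into a fine lattice of cavities. Tiny truncation errors drop the Euler iterates into the cavities, where the averages do not constrain the field. The complete proof is in Appendix~\ref{app:threshold}.
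\end{proof}

\subsection{Only the Divergence Survives}

For regular fields, write $v_n\to u$ if
\begin{equation}
\sup_t\|p_t^{v_n}-p_t^u\|_{L^1}+\E\int_0^1|\dot X_t^{v_n}-\dot X_t^u|^2\,\dd t\longrightarrow0.
\label{eq:conv}
\end{equation}
All flows start from the same $Z$, so this implies $\E\sup_t|X^{v_n}_t-X^u_t|^2\to0$. Call $\Theta:[0,\infty)\to[0,\infty)$ \emph{subexponential} if it is continuous and nondecreasing, $\Theta(0)=0$, and $\Theta(s)=O(e^{cs})$ for every $c>0$.

\begin{theorem}[Relaxation to Pure Dilation]
\label{thm:relax}
For every regular $u$ and subexponential $\Theta$, there are regular gradient fields $v_n\to u$ with
\begin{equation}
\E\int_0^1\Theta\Big(\big\|\nabla v_n(t,X_t^{v_n})-\tfrac1d\dv u(t,X_t^u)\,I\big\|_F\Big)\,\dd t\longrightarrow0.
\label{eq:dilation}
\end{equation}
Moreover, minimizing over all sequences of regular fields,
\begin{equation}
\min_{v_n\to u}\ \liminf_{n\to\infty}\ \cR(v_n)=\frac{\alpha}{d}\,\cD(u).
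\label{eq:relaxed}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch.]
A gradient field can separate space into small cubes using a strain of order $\log(1/w)$ on a fraction $w$ of the mass. The cost $w\,\Theta(C\log(1/w))$ vanishes as $w\to0$, while the gaps between the cubes keep a fixed width. The cubes then follow $u$ by translation and dilation alone. Before the shear of $u$ makes them collide, they are cut again and repacked by microscopic slides. The complete proof is in Appendix~\ref{app:relax}.
\end{proof}

% ============================================================
\section{Connection to Optimal Transport}
\label{sec:ot}
% ============================================================

The least kinetic energy of a flow from $\gamma$ to $q$ is $W_2^2(\gamma,q)$~\citep{benamou2000}. The least strain is also a squared Wasserstein distance, on a different space. For a probability density $q$, let $\Lambda_q$ be the law of the real random variable $\log q(X)$, where $X\sim q$.

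\begin{theorem}[Least Strain]
\label{thm:least}
Let $q$ be a probability density on $\R^d$ with $\int q\log^2q<\infty$. For all $\alpha,\beta\ge0$,
\begin{equation}
\boxed{\ \lim_{\eps\downarrow0}\ \inf\big\{\cR(v):\ v\text{ regular},\ \|p_1^v-q\|_{L^1}\le\eps\big\}
=\frac{\alpha}{d}\,W_2^2(\Lambda_\gamma,\Lambda_q).\ }
\label{eq:least}
\end{equation}
The value is the same if only gradient fields are allowed.
\end{theorem}

\begin{proof}[Proof sketch.]
By \eqref{eq:volume}, the scalar $\log p_t(X_t)$ travels from law $\Lambda_\gamma$ to law $\Lambda_{p_1}$ with kinetic energy $\cD(v)$. This gives the lower bound. Conversely, we pair small cubes of equal mass according to an optimal coupling of the log-densities. Divergence-free fields move them at no cost in $\cD$, and each is dilated at a nearly constant rate. Theorem~\ref{thm:relax} then removes shear and vorticity. The complete proof is in Appendix~\ref{app:least}.
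\end{proof}

\begin{remark}[Entropy Determines the Least Strain up to a Variance]
Let $H(q)=-\int q\log q$. We have $\operatorname{Var}(\Lambda_\gamma)=d/2$. Comparing means, and using the independent coupling, gives
\[
0\le\frac1dW_2^2(\Lambda_\gamma,\Lambda_q)-\frac{(H(q)-H(\gamma))^2}{d}\le\frac12+\frac{\operatorname{Var}(\Lambda_q)}{d}.
\]
For log-concave $q$ one has $\operatorname{Var}(\Lambda_q)\le d$~\citep{fradelizi2016}, so the right side is at most $3/2$ in every dimension.
\end{remark}

% ============================================================
\section{Implications for Regularization}
\label{sec:regularization}
% ============================================================

\subsection{Mean Squared Strain Does Not Certify a Step Count}

\begin{corollary}[No NFE Guarantee]
There is $c_0=c_0(d)>0$ such that, for all $\alpha,\beta\ge0$, all $\eps>0$ and all sufficiently large $N$, some regular field with $|v|\le1$ satisfies
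\[
\cR(v)+\E\int_0^1|\ddot X_t|^2\,\dd t\le\eps
\qquad\text{and}\qquad
\PP(|e_N|\ge c_0)\ge1-\eps.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:threshold}(C) with $\lambda=1$ and a smaller $\eps$, and use $\|S\|_F^2\le2d\,(e^{\|S\|}-1)$.
\end{proof}

The same holds for every higher polynomial moment, and for the spectral norm in place of the Frobenius norm.

\subsection{The Effective Regularizer}

One might expect other terms in an objective to rule out the flows of Theorem~\ref{thm:relax}. Terms that are continuous under \eqref{eq:conv} cannot.

\begin{corollary}[Effective Objective]
\label{cor:objective}
Let $J$ be a real functional on regular fields with $J(v_n)\to J(u)$ whenever $v_n\to u$. Then
\[
\inf_v\big(J+\cR\big)(v)=\inf_{v\text{ gradient}}\big(J+\cR\big)(v)=\inf_v\Big(J+\frac{\alpha}{d}\cD\Big)(v).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:volume}, the third infimum is at most the first, which is at most the second. Theorem~\ref{thm:relax} with $\Theta(s)=s^2$ shows that the second is at most the third.
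\end{proof}

Admissible terms include the kinetic energy, the straightness defect $\E\int_0^1|\dot X_t-(X_1-X_0)|^2\dd t$, and the total variation or $W_2$ distance from $p_1$ to the data. For all such objectives the optimal value is independent of $\beta$.

\subsection{Vorticity and Optimality}

\citet{tao2026} interpret the vorticity penalty as a soft optimal transport constraint. Theorem~\ref{thm:relax} limits this interpretation. Let $A$ be a rotation by a right angle in one plane, and let $u$ generate $\varphi_t=(1-t)I+tA$, a straight non-optimal flow from $\gamma$ to itself~\citep{liu2022}. Its approximants have zero vorticity, bounded mean squared strain, smooth positive marginals, and a straightness defect tending to zero. Their terminal laws tend to $\gamma$, but their transport cost tends to $\E|AZ-Z|^2=4$.

% ============================================================
\section{Gaussian Case: Exact Computation}
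\label{sec:gaussian}
% ============================================================

Let $q=\mathcal N(m,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_i^2>0$. Then $\Lambda_q$ is $\Lambda_\gamma$ shifted by $-\sum_i\log\sigma_i$. The optimal transport flow has strain eigenvalues $(\sigma_i-1)/(1-t+t\sigma_i)$. The two values of $\E\int_0^1\|S\|_F^2\,\dd t$ are therefore
\[
\underbrace{\frac1d\Big(\sum_i\log\sigma_i\Big)^2}_{\text{least possible}}
\qquad\text{and}\qquad
\underbrace{\sum_i\frac{(\sigma_i-1)^2}{\sigma_i}}_{\text{optimal transport}}.
\]
Every Gaussian with $\det\Sigma=1$ can thus be approached with vanishing mean squared strain, although the strain of its optimal transport flow can be arbitrarily large.

Next let $q$ be an equal mixture of $k$ unit Gaussians with centers $m_i$. As the centers separate, $\log q(m_i+Z)\to\log\gamma(Z)-\log k$ in $L^2$, by dominated convergence. The least strain tends to $(\log k)^2/d$, however far apart the modes are.

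% ============================================================
\section{Related Work}
\label{sec:related}
% ============================================================

\textbf{Numerical analysis of generative ODEs.} The bounds of \citet{benton2023}, \citet{tao2026} and \citet{stephanovitch2026} rest on Lipschitz or one-sided Lipschitz estimates that are uniform in space. Theorem~\ref{thm:threshold} replaces these by an average over samples and identifies the weakest exponential moment that works. \citet{zhou2026} shows that small estimation errors need not imply Wasserstein convergence. In Theorem~\ref{thm:threshold}(C) there is no estimation error.

\textbf{Jacobian regularization.} Penalties along trajectories were used by \citet{finlay2020}. Explicit penalties in flow matching are studied by \citet{kunkel2026} and \citet{ruthotto2026}. \citet{hertrich2025} use disconnected supports to build non-optimal straight gradient flows. We are not aware of an earlier computation of the relaxation \eqref{eq:relaxed} or of the value \eqref{eq:least}.

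\textbf{Flows of Sobolev fields.} Maximal functions along trajectories are due to \citet{crippa2008}. For Sobolev exponents above $d$, only one of the two trajectories needs to be typical, an idea we take from \citet{caravenna2021}. \citet{cruzeiro1983} uses exponential moments under a fixed Gaussian measure. In these works the reference measure is fixed. Ours is transported by the field, which is what produces the threshold.

\textbf{Fracture and cavitation.} The mechanism of Theorem~\ref{thm:threshold}(C) is a dynamic form of cavitation, which in elasticity occurs for energies growing more slowly than the $d$-th power~\citep{ball1982}. The closest precedent for Theorem~\ref{thm:relax} is the theory of structured deformations~\citep{delpiero1993}, where a map is approximated by discontinuous injective maps with a different gradient. Theorem~\ref{thm:relax} needs smooth irrotational flows, convergence of velocities, and control of the energy inside the cracks. Rearranging cubes is classical in incompressible flow~\citep{shnirelman1987,brenier2003}, and \citet{lps2019} break a fluid into droplets to show that a least action equals a Wasserstein distance. The degeneracy in \eqref{eq:least} is akin to the vanishing geodesic distances of \citet{michor2005}.

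% ============================================================
\section{Discussion}
\label{sec:discussion}
% ============================================================

\textbf{Implications for model design.} Both negative constructions hide strain in regions that have volume but almost no mass, and a numerical solver can enter such regions. A diagnostic evaluated on exact trajectories detects them only through the extreme tail of $\|S\|$. This suggests measuring strain also at perturbed points or at the Euler iterates.

\textbf{Limitations.} The constant in Theorem~\ref{thm:threshold}(A) depends on $d$ and is not practical at image scale. The field in part (C) depends on $N$. Our constructions change the probability path, in Theorem~\ref{thm:relax} by an arbitrarily small amount in total variation, and the resulting paths are not claimed to be linear interpolants. They do not show that a penalty averaged under one fixed smooth training path degenerates. Theorem~\ref{thm:least} allows a vanishing terminal error. Finally, these are statements about what the penalties can guarantee. We report no experiments and do not claim that trained networks develop such fine structure.

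% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

An exponential moment of the strain over the samples of a flow controls Euler error exactly when its order is at least the dimension. The quadratic penalty is far below this threshold. After relaxation it measures only volume change, and its least value for a given target is the one-dimensional transport cost $\frac{\alpha}{d}W_2^2(\Lambda_\gamma,\Lambda_q)$.

% ============================================================
% ============================================================
\appendix
\section{Complete Proofs: Euler Threshold}
\label{app:threshold}
% ============================================================

\subsection{Preliminaries}

We write $B(x,r)$ for an open ball and $|E|$ for Lebesgue measure. If $g\ge0$ is $\ell\Z^d$-periodic with $\ell\le1$ and has mean $\bar g$ over a period cell, summing over cells gives
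\begin{equation}
\int g(x)\sup_{|z-x|\le r}\gamma(z)\,\dd x\le C_{d,r}\,\bar g\qquad(r\ge0).
\label{eq:periodic}
\end{equation}

\begin{lemma}[Korn--Morrey]
\label{lem:korn}
For every ball $B$ and smooth field $v$, there is an antisymmetric matrix $A$ with
\[
|v(y)-v(x)-A(y-x)|\le C_d\,|y-x|^{1/2}\,\|S\|_{L^{2d}(B)}\qquad(x,y\in\overline B).
\]
\end{lemma}

\begin{proof}
Korn's inequality states that for $1<k<\infty$ some antisymmetric $A$ satisfies $\|\nabla v-A\|_{L^k(B)}\le C_{d,k}\|S\|_{L^k(B)}$; see, e.g., \citet{diening2010}. Take $k=2d$ and apply Morrey's inequality to $v(x)-Ax$. Both constants are independent of $B$ by scaling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(A) and (B)}

Fix $T\in(0,1]$ with $\theta:=dT/\lambda<1$, and fix $R$ with $\PP(|Z|>R-1)\le\eps/2$. Constants $C$ depend only on $d,\lambda,M,T,\eps$. When $|Z|\le R-1$, linear growth gives
\begin{equation}
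1+|X_t|\le e^MR,\qquad 1+|\hat X_n|\le e^MR\qquad\text{for all }t,n.
\label{eq:apriori}
\end{equation}

\textbf{Step 1: from mass to volume.} For $t\le T$ let $J_t=\det\nabla\varphi_t(Z)$ and $U_t=\varphi_t(B(0,R))$. Since $|\log J_t|\le d\int_0^T\|S(s,X_s)\|\dd s$, Jensen's inequality gives
\[
\E J_t^{\pm1/\theta}\le\frac1T\int_0^T\E\,e^{\lambda\|S(s,X_s)\|}\dd s\le M.
\]
The density $\gamma$ is bounded below on $B(0,R)$. Changing variables and using H\"older's inequality,
\begin{equation}
\int_{U_t}e^{(1-\theta)\lambda\|S(t,x)\|}\dd x
\le C\,\E\big[e^{(1-\theta)\lambda\|S(t,X_t)\|}J_t\big]\le CM^{1-\theta}M^\theta.
\label{eq:lebesgue}
\end{equation}
Also $\int p_t^2=\E[\gamma(Z)/J_t]\le M$.

\textbf{Step 2: a maximal function.} Let $\mathcal M$ be the centered Hardy--Littlewood maximal operator, and put $G_t=\big(\mathcal M(\|S(t,\cdot)\|^{2d}\mathbf 1_{U_t})\big)^{1/(2d)}$. As $\mathcal M$ is bounded on $L^2$, \eqref{eq:lebesgue} yields
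\[
\E\,G_t(X_t)^{2d}\le\|G_t^{2d}\|_{L^2}\|p_t\|_{L^2}\le C.
\]
By Markov's inequality, with probability at least $1-\eps$,
\begin{equation}
|Z|\le R-1,\qquad\int_0^TG_t(X_t)\,\dd t+h\sum_{t_n<T}G_{t_n}(X_{t_n})+\int_0^1|\ddot X_t|\,\dd t\le C.
\label{eq:event}
\end{equation}
We work on this event. If $B=B(x,|y-x|)\subset U_t$, then $\|S\|_{L^{2d}(B)}\le C|y-x|^{1/2}G_t(x)$. Lemma~\ref{lem:korn} and the antisymmetry of $A$ then give
\begin{equation}
|\langle v(t,y)-v(t,x),y-x\rangle|\le CG_t(x)\,|y-x|^2.
\label{eq:onesided}
\end{equation}

\textbf{Step 3: a fixed ball around the trajectory lies in $U_t$.} The function
\[
r(t)=\operatorname{dist}(X_t,\partial U_t)=\min_{|z|=R}|\varphi_t(z)-X_t|
\]
is positive and Lipschitz, with $r(0)\ge1$ and $B(X_t,r(t))\subset U_t$. At an interior time of differentiability, let $y=\varphi_t(z)$ attain the minimum. Then
\[
rr'=\langle v(t,y)-v(t,X_t),y-X_t\rangle\ge-CG_t(X_t)\,r^2
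\]
by \eqref{eq:onesided}. Thus $r(t)\ge r_0:=e^{-C}$ on $[0,T]$.

Apply Lemma~\ref{lem:korn} on $B(X_t,r_0)$. There $\|S\|_{L^{2d}}\le C$ by \eqref{eq:lebesgue}, and $|v|\le C$ by \eqref{eq:apriori}. Taking $x=X_t$ and $y$ on the boundary shows that $\|A\|\le C$. Therefore
\begin{equation}
|v(t,y)-v(t,X_t)|^2\le C\,|y-X_t|\qquad(|y-X_t|\le r_0).
\label{eq:holder}
\end{equation}

\textbf{Step 4: the error recursion.} We have $e_{n+1}=e_n+hw_n-\tau_n$, where
\[
w_n=v(t_n,\hat X_n)-v(t_n,X_{t_n}),\qquad|\tau_n|\le h\int_{t_n}^{t_{n+1}}|\ddot X_t|\,\dd t.
\]
Write $g_n=G_{t_n}(X_{t_n})$. If $t_n<T$ and $|e_n|\le r_0$, then \eqref{eq:onesided} and \eqref{eq:holder} give
\[
|e_n+hw_n|^2\le(1+Chg_n)|e_n|^2+Ch^2|e_n|.
\]
Taking square roots,
\[
|e_{n+1}|\le(1+Chg_n)|e_n|+Ch^2+|\tau_n|.
\]
By \eqref{eq:event}, the discrete Gr\"onwall lemma and induction, there is a constant $C_*$ such that $|e_n|\le C_*h$ for all $t_n\le T$, provided $C_*h\le r_0$. For larger $h$, \eqref{eq:apriori} gives $|e_n|\le Ch$ directly.

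If $\lambda>d$, take $T=1$ to obtain (A). If $\lambda=d$, take any $T<1$. By \eqref{eq:apriori} both trajectories have speed at most $Me^MR$, so
\[
|e_N|\le Ch+2Me^MR\,(1-T+h)
\]
with probability at least $1-\eps$. Here $R$ does not depend on $T$. Letting $N\to\infty$, then $T\uparrow1$, then $\eps\downarrow0$ proves (B). \qed

\subsection{Opening a Cavity}

\begin{lemma}
\label{lem:cavity}
Let $b>0$, $Y\ge1$ and $\kappa=e^{-1-1/b}$. There is a smooth gradient field on $[0,1+b]\times\R^d$, supported in the unit ball and of speed at most $Y+1$, whose flow $\psi_s$ satisfies $\psi_{1+b}(B(0,e^{-Y}))\supset B(0,\kappa)$. Along the trajectory from any $z$ with $|z|=e^{-y}$, $y>0$,
\[
\|S\|\le y,\qquad|\partial_s\psi_s(z)|\le y,\qquad|\partial_s^2\psi_s(z)|\le2y^2.
\]
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty((0,Y+1))$ with $0\le\chi\le1$ and $\chi=1$ on $[1,Y]$. Define
\[
\partial_sF=-\chi(y)\frac{yF}{1+yF},\quad F(0,y)=1,\qquad f(s,y)=\int_0^yF(s,y')\,\dd y',\qquad
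\psi_s(z)=e^{-f(s,y)}\frac{z}{|z|}.
\]
Then $F$ is smooth, $0<F\le1$, and $F=1$ off the support of $\chi$. So $\psi_s$ is the identity near the unit sphere and is linear near $0$. It extends to a smooth family of diffeomorphisms of $\R^d$. Its velocity field is radial, hence a gradient.

The tangential and radial stretches are $e^{y-f}$ and $Fe^{y-f}$. The eigenvalues of $S$ are their logarithmic derivatives, $-\partial_sf$ and $-\partial_sf+\partial_s\log F$. We have
\[
0\le-\partial_sf\le\min(y,Y+1),\qquad-y\le\partial_s\log F\le0,\qquad|\partial_s^2F|\le y.
\]
The stated bounds follow, since $f\ge0$ and $|\partial_s^2f|\le y^2/2$.

For $y\in[1,Y]$ the equation integrates to $yF+\log F=y(1-s)$. Thus $F(1+b,y)\le e^{-by}$, and $f(1+b,Y)\le1+1/b$. This is the claimed inclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(C)}

\textbf{Parameters.} Choose $1<\nu<d/\lambda$, then $b>0$ and $t_*<1$ with $\nu t_*>1+b$. Let $\kappa=e^{-1-1/b}$, and let $c>0$ be a small constant depending only on $d,\lambda$, fixed below. Next choose, in this order:
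\begin{itemize}
\item a small $\rho\in(0,1/2)$;
\item points $\xi_0=0,\xi_1,\dots,\xi_m\in[0,1]^d$ such that, for every $x$, some $x+\xi_j$ is at distance less than $\kappa\rho/4$ from $\Z^d$;
\item a small $\omega<\kappa\rho/(2\sqrt d)$;
\item any $N$ so large that $(t_*+h,1)$ contains at least $m+(1-t_*)N/2$ grid times;
\item a small $\delta>0$ with $ch\in\delta\Z$.
\end{itemize}
Put $a=\rho\delta$ and $Y=1/(2\nu a)$. Constants $C$ depend only on $d,\lambda$. Constants $C'$ may depend on all choices except $\delta$.

\textbf{Opening.} Take a smooth clock $s(t)$ rising from $0$ to $1+b$ on $[0,t_*]$, with $0\le s'\le\nu$, and with $s'=0$ near every grid time and near $t_*$. In each ball $B(g,a)$, $g\in\delta\Z^d$, run the flow of Lemma~\ref{lem:cavity}, scaled by $a$, with this clock. The speed is at most $a\nu(Y+1)\le1$. The field vanishes at all grid times, so the Euler iterates remain at $Z$.

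By \eqref{eq:periodic} and $\lambda\nu<d$, during this phase
\[
\E\,e^{\lambda\|S\|}\le1+C\rho^d\int_{B(0,1)}|z|^{-\lambda\nu}\dd z\le1+\eps
\]
for small $\rho$. Since all powers of $\log(1/|z|)$ are integrable on the unit ball, also $\E|\ddot X_t|^2\le C'\delta^2$.

Call a particle \emph{exceptional} if it starts in some $B(g,ae^{-Y})$. This has probability at most $Ce^{-dY}$. At time $t_*$, all other particles lie outside the cavities $B(g,\kappa a)$. Call the balls $B(g,\kappa a/4)$ \emph{traps}.

\textbf{Pulses.} Fix $\phi\in C_c^\infty((-\frac12,\frac12))$ with $\phi(0)=1$, $|\phi|\le1$ and $\int\phi=0$. Near each grid time $t_n\in(t_*+h,1)$, let
\[
v(t,x)=\phi\big((t-t_n)/(\omega h)\big)\,V(x),
\]
and let $v=0$ at all other times after $t_*$. The exact flow across a pulse is the identity, because $\int\phi=0$. The Euler step is $x\mapsto x+hV(x)$.

Let $\chi_1,\chi_2$ be smooth cutoffs equal to $1$ on $B(0,1/4)$, supported in $B(0,1/4+\omega)$ and $B(0,1/2)$ respectively, with $\chi_2$ depending only on $d$. For the pulses $j=1,\dots,m$, put $b_j=\delta(\xi_j-\xi_{j-1})/h$ and
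\[
V(x)=b_j-\nabla\sum_{g\in\delta\Z^d}\langle b_j,x-g\rangle\,\chi_1\Big(\frac{x-g}{\kappa a}\Big).
\]
Here $|V|\le C'\delta$ and $\|\nabla V\|\le C'$. For all later pulses, put
\[
V(x)=c\,\nabla\sum_{g\in\delta\Z^d}(x-g)_1\,\chi_2\Big(\frac{x-g}{\kappa a}\Big).
\]
Here $|V|\le Cc$ and $\|\nabla V\|\le Cc/a$. Fix $c$ so that these two bounds are at most $1$ and $Y/2$. For small $\delta$ the first $m$ pulses obey the same two bounds. The resulting $v$ is a regular gradient field with $|v|\le1$.

\textbf{The exact flow.} A particle that is not exceptional moves at most $\omega\delta\sqrt d<\kappa a/2$ during one of the first $m$ pulses, and does not move during the others. It never enters the balls $B(g,\kappa a/2)$, which contain the support of $\nabla V$. So it has zero strain and acceleration at most $C'\delta$.

An exceptional particle has strain at most $Y/2$ and acceleration at most $C'+Y$. These particles contribute at most $Ce^{-dY/2}$ to $\E\,e^{\lambda\|S\|}$ and at most $Ce^{-dY}(C'+Y)^2$ to $\E|\ddot X_t|^2$. Both tend to zero with $\delta$.

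The opening and the later pulses are supported in disjoint balls of radius $a$, so every particle stays within $C'\delta$ of its starting point. The three displayed bounds in (C) therefore hold for small $\delta$.

\textbf{The Euler iterates.} By \eqref{eq:periodic}, outside an event of probability $C(m+1)\omega$, none of the points $Z+\delta\xi_j$ lies in a shell $\{\frac14\le|x-g|/(\kappa a)\le\frac14+\omega\}$. Choose $\omega$ so that this probability is at most $\eps$.

In the $j$-th pulse, $j\le m$, we have $V=0$ on the traps and $V=b_j$ outside the traps and shells. The iterate therefore visits $Z+\delta\xi_0,Z+\delta\xi_1,\dots$ until it enters a trap, where it stays. By the choice of the $\xi_j$, it is in a trap after $m$ pulses.

Each later step adds $(ch,0,\dots,0)\in\delta\Z^d$, which carries traps to traps. So the first coordinate of $e_N$ is at least $c(1-t_*)/2-C'\delta$. Take $c_0=c(1-t_*)/4$. \qed

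% ============================================================
\section{Complete Proofs: Relaxation}
\label{app:relax}
% ============================================================

Cubes are closed and axis-parallel, and $aQ$ is $Q$ scaled by $a$ about its center. The \emph{$\ell$-grid} consists of the cubes of side $\ell$ with vertices in $\ell\Z^d$. Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,0.1]$, $\zeta=1$ on $[0.9,\infty)$ and $\zeta'\le2$.

\subsection{Cutting and Moving Cubes}

\begin{lemma}[Cutting]
\label{lem:cut}
Let $\ell,\tau>0$, let $\sigma,w\in(0,1/2]$, and put $L=\log(1+1/w)$. There is a smooth gradient field on $[0,\tau]\times\R^d$, vanishing for $t$ near $0$ and $\tau$, with
\[
|v|\le C_d\,\ell\sigma/\tau,\qquad\|\nabla v\|\le C_d\,L/\tau.
\]
For every $Q$ in the $\ell$-grid, a particle starting in $(1-w)Q$ stays in $Q$, ends in $(1-\sigma)Q$, and has $\|\nabla v\|\le8\sigma/\tau$ along its trajectory.
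\end{lemma}

\begin{proof}
By scaling and translation, take $\tau=1$ and $Q=[-1,1]^d$. Let
\[
P(y)=\int_0^y\Big(1+\frac1{L(s+w)}\Big)\dd s,\qquad\theta(t)=P^{-1}(2\zeta(t)).
\]
Since $P(1)=2$, the function $\theta$ rises from $0$ to $1$, and $\theta'\le4\min\{1,L(\theta+w)\}$. Put $r=1-\sigma\theta$ and $g=1-(1-w)r$. Then $\frac\sigma2(\theta+w)\le g<1$, so $|r'/r|\le8\sigma$ and $|r'|/g\le8L$. Define
\[
v_i(t,x)=\frac{r'(t)}{r(t)}\,x_i\,\zeta\Big(\frac{1-|x_i|}{g(t)}\Big)\qquad(|x_i|\le1),
\]
and extend periodically. This field is smooth, and it is a gradient because $v_i$ depends only on $x_i$. Its Jacobian is bounded by $|r'/r|(1+2/g)\le CL$.

For $z\in(1-w)Q$, the coordinates of $r(t)z$ have modulus at most $1-g(t)$. Hence $r(t)z$ is the trajectory from $z$, and $\nabla v=(r'/r)I$ along it.
\end{proof}

\begin{lemma}[Moving]
\label{lem:move}
Let $B_i(t)=c_i(t)+r_i(t)[-1,1]^d$ be countably many smoothly moving cubes. Suppose that, uniformly in $i$ and $t$, their mutual distances are bounded below, the $r_i$ are bounded above and below by positive constants, and $c_i',r_i'$ are bounded. Then some bounded regular gradient field equals $c_i'+(r_i'/r_i)(x-c_i)$ near each $B_i(t)$. It vanishes whenever all cubes are at rest.
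\end{lemma}

\begin{proof}
Take the gradient of
\[
\sum_i\chi\Big(\frac{x-c_i}{r_i}\Big)\Big(\langle c_i',x-c_i\rangle+\frac{r_i'}{2r_i}|x-c_i|^2\Big),
\]
where $\chi=1$ near $[-1,1]^d$ and is supported so close to this cube that the terms have disjoint supports.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relax}: Approximation}

\textbf{Reduction.} Let $\chi$ be a compactly supported cutoff equal to $1$ near $0$. The fields $\chi(x/R)u$, $R\ge1$, have uniformly bounded Jacobians and uniform linear growth. Their trajectories agree with those of $u$ with probability tending to $1$. So they converge to $u$ in the sense of \eqref{eq:conv}, and their divergences along trajectories converge boundedly in probability. Since $\Theta(a+b)\le\Theta(2a)+\Theta(2b)$ and $\Theta(2\,\cdot)$ is subexponential, we may assume that $u$ has compact support. We may also assume $\Theta(s)\ge s^2$.

Let $\varphi_{s,s'}$ be the flow of $u$ from time $s$ to time $s'$. Constants $C$ depend only on $u$ and $d$. We choose, in this order, a small $\eta<1/12$, large integers $m$ and $K$, a small $\delta$, and a small $w$. Put
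\[
a_k=1-\eta^2+\frac{k\eta^2}{2m}\qquad(0\le k\le m).
\]

\textbf{Schedule.} On $[0,\eta]$, apply Lemma~\ref{lem:cut} to the $\delta$-grid with $\sigma=\eta^2$. Then perform rounds $k=0,\dots,m-1$. Each consists of an advection phase of length $(1-3\eta)/m$, a cutting phase of length $\eta/m$, and a sliding phase of length $\eta/m$. All fields vanish near the ends of their phases, so their concatenation $v$ is a regular gradient field.

Choose a smooth clock $s(t)$ that rises from $k/m$ to $(k+1)/m$ inside the $k$-th advection phase and is otherwise constant, with $0\le s'\le1+4\eta$. Then
\[
\sup_t|s(t)-t|\le\int_0^1|s'-1|\,\dd t\le8\eta.
\]

A particle is \emph{good} as long as, at the start of every cut so far, it lay in $(1-w)Q$ for some cube $Q$ of the grid being cut. We maintain the following invariant: at the start of round $k$, every good particle lies in $a_kQ$ for some $Q$ in the $\delta$-grid. The initial cut establishes it for $k=0$.

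\textbf{Advection.} For a $\delta$-cube $Q$ with center $c$, move $a_kQ$ so that at time $t$ it has
\[
\text{center }\ \varphi_{k/m,s(t)}(c),\qquad\text{side }\ a_k\delta\,\big(\det\nabla\varphi_{k/m,s(t)}(c)\big)^{1/d}.
\]
We have $\|\nabla\varphi_{k/m,s(t)}-I\|\le C/m$. So distinct centers are at least $(1-C/m)\delta$ apart in the maximum norm, and all sides are at most $(1-\eta^2/2)(1+C/m)\delta$. For large $m$ the cubes stay $\eta^2\delta/4$ apart, and Lemma~\ref{lem:move} realizes the motion. On a moving cube, $\nabla v$ equals $\frac{s'}{d}(\dv u)I$, with $\dv u$ evaluated at time $s(t)$ at the center.

\textbf{Counting.} Call the cubes of the $K\delta$-grid \emph{cells}, and those of the $(\delta/K)$-grid \emph{sites}. A site is \emph{occupied} if it meets one of the cubes at the end of the advection. A site is a \emph{slot} if it lies in $a_{k+1}Q$ for some $\delta$-cube $Q$. We claim that every cell $D$ has at least as many slots as occupied sites.

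Write $\varphi=\varphi_{k/m,(k+1)/m}$, and let $B$ be the advected cube coming from $Q$. Then $|B|\le a_k^d(1+C\delta)|\varphi(Q)|$, and the sites meeting $B$ have total volume at most $(1+C/K)|B|$. The sets $\varphi(Q)$ for which $B$ meets $D$ have disjoint interiors and lie within $C\delta$ of $D$. So the occupied sites of $D$ have total volume at most
\[
a_k^d(1+C\delta)(1+C/K)^2|D|.
\]
The slots have total volume at least $(a_{k+1}-2/K)^d|D|$. Since $a_{k+1}>a_k$, the claim holds for large $K$ and small $\delta$.

\textbf{Cutting and sliding.} Apply Lemma~\ref{lem:cut} to the grid of sites with $\sigma=\eta^2/m$. Every good particle now lies in a \emph{tile} $(1-\sigma)Q'$, where $Q'$ is an occupied site.

Transpositions of sites sharing a face generate all permutations of the sites of a cell. Such a transposition either leaves the occupied set unchanged or moves one tile to an adjacent empty site. Hence all tiles of a cell can be brought into slots by successive slides of this kind, and their number is bounded in terms of $K$ and $d$. Perform them one at a time in each cell, with time profile $\zeta$. The tiles stay at least $\sigma\delta/K$ apart, so Lemma~\ref{lem:move} applies. On the tiles $\nabla v=0$, and the speed is at most $C_{\eta,m,K}\,\delta$. This restores the invariant.

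\textbf{Good particles.} In each round a good particle departs by at most $CK\delta$ from the flow of $u$ run with the clock $s$. The maps $\varphi_{s,s'}$ are $C$-Lipschitz, so $|X_t^v-X^u_{s(t)}|\le CmK\delta$. During cuts, $\|\nabla v\|\le8\eta$ and $|v|\le C\delta$ along its trajectory. The functions $u(t,X_t^u)$ and $\dv u(t,X_t^u)$ are bounded and $C$-Lipschitz in $t$. Thus for small $\delta$, as long as a particle is good,
\begin{equation}
\Delta_t:=|\dot X_t^v-\dot X_t^u|+\big\|\nabla v(t,X_t^v)-\tfrac1d\dv u(t,X_t^u)I\big\|_F\le C\big(\eta+|s'(t)-1|\big).
\label{eq:good}
\end{equation}
For a particle that stays good, $\Delta_t\le C$ and $\int_0^1\Delta_t\,\dd t\le C\eta$. Hence
\[
\int_0^1\Theta(\Delta_t)\,\dd t\le\Theta(\sqrt\eta)+C\sqrt\eta\,\Theta(C).
\]

\textbf{The remaining particles.} By \eqref{eq:good}, a good particle has displacement at most $C$ and Jacobian determinant at least $1/C$. At its position $x$, therefore, $p_t^v(x)\le C\sup_{|z-x|\le C}\gamma(z)$. Each cut discards a periodic set of volume fraction at most $dw$. By \eqref{eq:periodic}, the probability of ever ceasing to be good is at most $C(m+1)w$.

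Only the cutting fields depend on $w$. So every particle satisfies $\Delta_t\le C'\log(1+1/w)$, with $C'$ independent of $w$. The contribution of the remaining particles to $\E\int\Theta(\Delta_t)\dd t$ is at most
\[
C(m+1)\,w\,\Theta\big(C'\log(1+1/w)\big).
\]
This tends to zero with $w$, because $\Theta$ is subexponential. Choose $w$ so that it and $C(m+1)w$ are at most $\eta$. Letting $\eta\to0$ gives \eqref{eq:dilation} and the convergence of velocities in \eqref{eq:conv}.

\textbf{Marginals.} For good particles, \eqref{eq:volume} and \eqref{eq:good} give
\[
|\log p_t^v(X_t^v)-\log p_t^u(X_t^u)|+|X_t^v-X_t^u|\le C\eta.
\]
As $u$ has compact support, $|\nabla\log p_t^u(x)|\le C(1+|x|)$. Hence $|\log(p_t^u/p_t^v)(X_t^v)|\le C\eta(1+|Z|)$ for these particles. Uniformly in $t$,
\[
\|p_t^v-p_t^u\|_{L^1}=2\,\E\big(1-(p_t^u/p_t^v)(X_t^v)\big)_+\le C\eta.
\]
This proves the first assertion. \qed

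\subsection{Proof of Theorem~\ref{thm:relax}: The Relaxed Penalty}

With $\Theta(s)=s^2$, the sequence just constructed satisfies $\cR(v_n)\to\frac\alpha d\cD(u)$. Conversely, let $v_n\to u$ be any sequence, and put $\ell_t^n=\log p_t^{v_n}(X_t^{v_n})$ and $\ell_t=\log p_t^u(X_t^u)$. We have
\[
\E\big|1-(p_t^u/p_t^{v_n})(X_t^{v_n})\big|=\|p_t^{v_n}-p_t^u\|_{L^1}\to0,
\]
and $p_t^u$ is continuous and positive. So $\ell_t^n\to\ell_t$ in probability for each $t$. By \eqref{eq:volume}, Cauchy--Schwarz and Fatou's lemma, for every $k$,
\[
\liminf_n\cD(v_n)\ge\liminf_n\,k\sum_{j<k}\E\big(\ell^n_{(j+1)/k}-\ell^n_{j/k}\big)^2\ge k\sum_{j<k}\E\big(\ell_{(j+1)/k}-\ell_{j/k}\big)^2.
\]
The right side tends to $\cD(u)$ as $k\to\infty$. Together with \eqref{eq:volume}, this proves \eqref{eq:relaxed}. \qed

% ============================================================
\section{Complete Proofs: Least Strain}
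\label{app:least}
% ============================================================

Write $W=W_2(\Lambda_\gamma,\Lambda_q)$.

\subsection{Lower Bound in Theorem~\ref{thm:least}}

By \eqref{eq:volume} and Cauchy--Schwarz,
\[
\cR(v)\ge\frac\alpha d\,\E\big(\log p_1(X_1)-\log\gamma(Z)\big)^2\ge\frac\alpha d\,W_2^2(\Lambda_\gamma,\Lambda_{p_1}).
\]
For $g\in C_c^1(\R)$ the function $y\mapsto y\,g(\log y)$ is Lipschitz on $[0,\infty)$. So $q_n\to q$ in $L^1$ implies $\Lambda_{q_n}\to\Lambda_q$ weakly. The bound follows from the lower semicontinuity of $W_2$ under weak convergence.

\subsection{Upper Bound in Theorem~\ref{thm:least}}

By Theorem~\ref{thm:relax}, it suffices to find, for each small $\eps$, a regular field $u$, not necessarily a gradient, with
\begin{equation}
\|p_1^u-q\|_{L^1}\le12\eps,\qquad\cD(u)\le(1+\eps)^2(W+\eps)^2+C_d\,\eps.
\label{eq:goal}
\end{equation}

\textbf{Step 1: pairing cubes.} Let $(\xi,\xi')$ be an optimal coupling of $\Lambda_\gamma$ and $\Lambda_q$. By square integrability, some $A\ge1$ satisfies $\PP(|\xi-\xi'|>A)\le\eta$, where $\eta:=\eps/A^2$. Let $I_j=[j\eta,(j+1)\eta)$ and $\pi_{jk}=\PP(\xi\in I_j,\,\xi'\in I_k)$. Then
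\begin{equation}
\sum_{j,k}\pi_{jk}\,(j-k)^2\eta^2\le(W+\eta)^2.
\label{eq:levels}
\end{equation}
Retain finitely many pairs with $\pi_{jk}>0$ and $|j-k|\eta\le A+1$, of total mass at least $1-2\eta$.

Split $\{\log\gamma\in I_j\}$ into disjoint sets of $\gamma$-mass $\pi_{jk}$. Each has volume at least $\pi_{jk}e^{-(j+1)\eta}$, so it contains a compact set $E_{jk}$ of volume at least $\pi_{jk}e^{-(j+2)\eta}$. In the grid whose cubes have volume $\pi_{jk}e^{-(j+2)\eta}/n$, at least $n$ cubes meet $E_{jk}$. Select $n$ of them and shrink each by the volume factor $e^{-\eta}$. For large $n$ all selected cubes, over all retained pairs, are disjoint. The total volume of their parts outside their respective sets $E_{jk}$ tends to zero as $n\to\infty$.

Let $f$ equal $e^{j\eta}$ on the cubes of the pair $(j,k)$ and $0$ elsewhere. Each cube has $f$-mass $\pi_{jk}e^{-3\eta}/n$. Thus $\int f\ge1-5\eta$, while $\int(f-\gamma)_+\to0$. For large $n$,
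\[
\|f-\gamma\|_{L^1}=2\int(f-\gamma)_++1-\int f\le6\eta.
\]

The same construction for $q$ gives, for each pair, $n$ cubes of volume $\pi_{jk}e^{-(k+3)\eta}/n$. It also gives a function $\tilde f$, equal to $e^{k\eta}$ on them, with $\|\tilde f-q\|_{L^1}\le6\eta$. Match source and target cubes within each pair. Matched cubes have equal mass and volume ratio $e^{(j-k)\eta}$.

\textbf{Step 2: moving the cubes.} Two cubes are disjoint exactly when the maximum-norm distance between their centers exceeds the sum of their half-sides. We use three smooth phases, each at rest near its ends.
\begin{enumerate}
\item Multiply all source centers by a factor rising from $1$ to a large $L$, keeping the sizes fixed.
\item Move the centers along $Ly_i(t)$, where $(y_i(t))_i$ is a path of distinct points from the source centers to the matched target centers. Such a path exists because $d\ge2$. Meanwhile, change each log-volume monotonically by $(j-k)\eta$.
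\item Bring the factor back from $L$ to $1$, keeping the sizes fixed.
\end{enumerate}
The cubes stay disjoint in phases 1 and 3. For large $L$, even the doubled cubes are disjoint in phase 2. By making phases 1 and 3 short, we keep the rate of change of each log-volume at most $(1+\eps)|j-k|\eta$.

\textbf{Step 3: the field.} For a cube with center $c(t)$ and half-side $r(t)$, put $y=x-c$. Let $\chi$ be a moving cutoff equal to $1$ near the cube, with disjoint supports for distinct cubes. Let $\chi_0$ be a fixed cutoff equal to $1$ near $[-1,1]^d$ and supported in $[-2,2]^d$. Define $u$ as the sum over the cubes of the fields with components
\[
\frac1{d-1}\sum_{l=1}^d\partial_l\big[\chi\,(c_i'y_l-c_l'y_i)\big]+\frac{r'}{r}\,y_i\,\chi_0(y/r),\qquad i=1,\dots,d.
\]
The first term is divergence-free by antisymmetry, and it equals $c'$ near the cube. So $u$ is regular, realizes the motion, and pushes $f$ forward to $\tilde f$. Hence $\|p_1^u-q\|_{L^1}\le12\eta\le12\eps$.

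We have $|\dv u|\le C_dA$ everywhere, and $|\dv u|\le(1+\eps)|j-k|\eta$ on the cubes of the pair $(j,k)$. Replacing $\gamma$ by $f$ in the expectation and using \eqref{eq:levels},
\[
\cD(u)\le(1+\eps)^2(W+\eta)^2+C_dA^2\|f-\gamma\|_{L^1}.
\]
Since $A^2\eta=\eps$, this gives \eqref{eq:goal}. The approximants supplied by Theorem~\ref{thm:relax} are gradient fields, which proves the last assertion as well. \qed

\end{document}
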